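# Non-convex bandit learning under an unknown reparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online learning with non-convex losses that become convex after an unknown change of variables. Existing near-optimal guarantees require gradient feedback and a Hessian compatibility condition, under which gradient descent imitates mirror descent. With bandit feedback the best known bound is $O(T^{3/4})$, and it requires the same condition. We show that in every fixed dimension the minimax regret is $T^{1/2+o(1)}$, with one loss value per round and no compatibility condition. The exponent $1/2$ is optimal. The same theorem gives $T^{1/2+o(1)}$ regret for geodesically convex bandits on Hadamard manifolds. The proof never estimates the reparameterization globally. It maintains a sparse system of Jensen inequalities, corrects their errors scale by scale, and rebuilds them only rarely.

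## 1 Introduction

Many non-convex losses have the form $f\circ q$, where $f$ is convex and $q$ is a nonlinear change of variables. A learner who knows $q$ faces a convex problem. The interesting case is a learner who has to work in the original coordinates, without access to $q$.

Amid and Warmuth [2] showed that gradient flow on $f\circ q$ is a mirror flow on $f$ when $(J_qJ_q^\top)^{-1}$ is the Hessian of a regularizer. This condition is called *Hessian compatibility*. Ghai, Lu and Hazan [10] carried the equivalence to discrete time, and proved $O(T^{2/3})$ regret for online gradient descent (OGD) on adversarial losses $f_t\circ q$.

Barakat, Kontogiannis, Pollatos, Panageas and Varvitsiotis [3] improved this to $O(\sqrt T)$, and obtained $O(T^{3/4})$ with bandit feedback. They also showed that OGD can have linear regret when compatibility fails.

### 1.1 The Hidden Convexity Question

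These results concern one algorithm and a special family of maps. Behind them is a more basic question.

> Is convexity in unknown coordinates as useful to an online learner as convexity in known coordinates?

Barakat et al. pose two versions of it. They ask whether sublinear, or even $O(\sqrt T)$, regret is possible without compatibility. They also ask whether the rates of bandit convex optimization can be matched.

There is a reason to expect a negative answer. Let $\psi$ be any sufficiently small smooth bump supported inside a cube. Put $q_\pm(u)=u\pm\psi(u)\mathbf e_1$ and $f_\pm(x)=\pm x_1$. The average of $f_+\circ q_+$ and $f_-\circ q_-$ is $\psi$. So averaging over an unknown $q$ destroys convexity, whereas the Bayesian analyses of convex bandits rely on posterior mean losses being convex. Learning $q$ first is also too expensive, because the class of smooth maps is nonparametric.

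### 1.2 Statement of Results

We show that, as far as the exponent of $T$ is concerned, the answer is yes. For every fixed dimension there is a strategy with regret

$$\sqrt T\,\exp\!\big(O((\log T)^{2/3})\big)=T^{1/2+o(1)}.$$

It observes one loss value per round. It works simultaneously for all Lipschitz maps $q$ onto a convex set whose inverse has a Hölder continuous Jacobian, given bounds on the constants. The losses need not be smooth.

| Result | Feedback | Needs compatibility | Regret |
|---|---|---|---|
| Ghai, Lu and Hazan [10] | gradient | yes | $T^{2/3}$ |
| Barakat et al. [3] | gradient | yes | $T^{1/2}$ |
| Barakat et al. [3] | one value | yes | $T^{3/4}$ |
| Discretization, as in [12] | one value | no | $T^{(d+1)/(d+2)+o(1)}$ |
| **Theorem 3** | **one value** | **no** | $T^{1/2+o(1)}$ |

The exponent cannot be improved, since linear losses with random signs force $\Omega(\sqrt T)$ regret even when $q$ is the identity.

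We prove the bound for any losses that satisfy Jensen's inequality with respect to a common, unknown, nearly Euclidean notion of mean. This includes geodesically convex losses on Hadamard manifolds. To our knowledge, the best previous one-point bound for that class was $O(T^{3/4})$, on homogeneous manifolds [18].

The result is information-theoretic. The strategy comes from the minimax theorem and is not computationally efficient, and the bound is not polynomial in the dimension. The algorithms in the first three rows are better in both respects.

### 1.3 Related Works

Hidden convexity in offline stochastic optimization is studied by Fatkhullin, He and Hu [7].

For convex bandits, Flaxman, Kalai and McMahan [8] and Kleinberg [12] proved $O(T^{3/4})$ regret. The exponent $1/2$ was reached nonconstructively in [4, 5, 13], by combining the minimax theorem with the Bayesian method of Russo and Van Roy [16]. Algorithms followed in [6, 11]. The role of convex hulls of loss classes in adversarial problems is explained in [9].

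Several of our tools have precedents:

- The reduction to a Bayesian problem is that of Bubeck, Dekel, Koren and Peres [4].
- Our balanced certificates are a finite analogue of the kernel of Bubeck, Lee and Eldan [6], which also bounds the comparator's loss from below by extrapolation.
- Hazan and Li [11] play on small grids that are occasionally replaced, and Abbasi-Yadkori, Pál and Szepesvári [1] use a determinant to limit the number of updates.
- Our potential combines Lewis's position [15] with a Rényi entropy. General potentials in Bayesian regret analysis appear in [14].

The main new step is Lemma 4, which makes a certificate more accurate without knowing the geometry.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\mathbf e_j$ for the standard basis vectors. The decision set $\mathcal U$ is a compact subset of the unit ball of $\mathbb R^d$, and $\operatorname{dist}(x)$ is the distance from $x$ to $\mathcal U$. For $r\le1$, every subset of the unit ball contains an $r$-net with at most $(3/r)^d$ points.

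Let $\mathcal P(\mathcal U)$ be the set of finitely supported probability measures on $\mathcal U$. We write $\delta_u$ for a point mass, $\bar\nu$ for the Euclidean mean of $\nu$, and $W_1$ for the Wasserstein distance.

### 2.2 Bandit Online Optimization

An oblivious adversary fixes losses $F_1,\dots,F_T:\mathcal U\to[0,1]$. In round $t$ the learner chooses $a_t\in\mathcal U$ and observes only $F_t(a_t)$. Its regret is

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^TF_t(a_t)-\min_{u\in\mathcal U}\sum_{t=1}^TF_t(u).$$

### 2.3 Assumptions

Fix $\alpha\in(0,1]$ and $\beta,G\ge1$. For a map $b:\mathcal P(\mathcal U)\to\mathcal U$, put $\operatorname{dev}(\nu)=b(\nu)-\bar\nu$. We call $b$ an **$(\alpha,\beta)$-mean** if:

- **(M1)** $b(\delta_u)=u$, and $b\big(t\nu+(1-t)\delta_{b(\nu)}\big)=b(\nu)$ for $t\in[0,1]$.
- **(M2)** $|\operatorname{dev}(\nu)-\operatorname{dev}(\nu')|\le\beta\, \operatorname{diam}(\operatorname{supp}\nu\cup\operatorname{supp}\nu')^\alpha\,W_1(\nu,\nu')$.

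A function $F$ is **$b$-convex** if $F(b(\nu))\le\int F\,d\nu$ for every $\nu\in\mathcal P(\mathcal U)$.

**Assumption 1.** There is one $(\alpha,\beta)$-mean $b$ for which all of $F_1,\dots,F_T$ are $b$-convex.

**Assumption 2.** Each $F_t$ is $G$-Lipschitz with values in $[0,1]$.

The learner knows $\mathcal U,T,\alpha,\beta,G$. It does not know $b$.

### 2.4 Reparameterizations and metrics as means

**Proposition 1.** Assumption 1 holds in each of the following cases.

(a) $F_t=f_t\circ q$, where each $f_t$ is convex and $q$ is a $G_0$-Lipschitz bijection from $\mathcal U$ onto a convex set. Its inverse $\varphi$ is $C^1$, with $\|J_\varphi(x)-J_\varphi(x')\|\le G_0|x-x'|^\alpha$. For $G_0\ge1$ one can take $\beta=2G_0^{2+\alpha}$.

(b) $\mathcal U$ is a compact geodesically convex subset of a smooth Hadamard manifold, viewed in a global chart, and each $F_t$ is continuous and geodesically convex. Here $\alpha=1$, and $\beta$ depends on the metric, the chart and $\mathcal U$.

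After rescaling, the smoothness assumptions of [3, 10] give (a) with $\alpha=1$.

*Proof.* Let $s$ be the diameter appearing in (M2).

(a) Put $b(\nu)=\varphi(\int q\,d\nu)$. Property (M1) and $b$-convexity are immediate.

Let $(X,X')$ be the image under $q$ of an optimal coupling of $\nu$ and $\nu'$. The convex hull of the values of $X$ and $X'$ has diameter at most $G_0s$. On this hull, $r(x)=\varphi(x)-J_\varphi(\mathbb EX)x$ is $G_0(G_0s)^\alpha$-Lipschitz. We have $\operatorname{dev}(\nu)=r(\mathbb EX)-\mathbb Er(X)$, and likewise for $\nu'$. Since $\mathbb E|X-X'|\le G_0W_1(\nu,\nu')$, property (M2) follows.

(b) Let $b$ be the Riemannian barycenter, the unique solution of $\int\operatorname{Log}_{b}y\,d\nu(y)=0$. This equation gives (M1). On a Hadamard manifold the barycenter stays in closed convex sets, satisfies Jensen's inequality, and is $1$-Lipschitz for the Riemannian $W_1$ distance [17, Section 6]. In the chart, therefore, $|b(\nu)-b(\nu')|=O(W_1(\nu,\nu'))$, and both barycenters lie within $O(s)$ of the supports.

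The smooth function $r(x,y)=\operatorname{Log}_xy-(y-x)$ vanishes to second order on the diagonal. It is thus $O(s)$-Lipschitz when both arguments range over a ball of radius $O(s)$. Since $\operatorname{dev}(\nu)=\int r(b(\nu),y)\,d\nu(y)$, property (M2) follows. ∎

### 2.5 Reduction to a Bayesian problem

Fix a finite $1/(GT)$-net $\widehat{\mathcal U}\subset\mathcal U$. Our learner plays only in $\widehat{\mathcal U}$. It replaces each observation by a random bit $Y_t$ with mean $F_t(a_t)$.

An *instance* is a tuple $\theta=(b_\theta,F_1,\dots,F_T,u^*)$ satisfying Assumptions 1 and 2, where $u^*$ minimizes $\sum_tF_t$.

**Lemma 2.** Suppose that for every finitely supported prior on instances, some such learner has expected regret at most $\mathcal R$. Then a single randomized learner has regret at most $\mathcal R$ on every instance.

*Proof.* There are finitely many deterministic rules that map bit histories to $\widehat{\mathcal U}$, and randomized learners are mixtures of them. Each instance gives a bounded vector of regrets, with one coordinate per rule. Apply the minimax theorem to the simplex of mixtures and the closed convex hull of these vectors. ∎

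From now on we fix a prior with finite support $\Theta$. Let $\pi_t$ be the posterior before round $t$, and write $\mathbb E_t=\mathbb E_{\pi_t}$.

## 3 Algorithm

Our main result is the following.

**Theorem 3.** There is a constant $C=C(d,\alpha,\beta,G)$ with the following property. For every $\mathcal U$ and every $T\ge2$ there is a randomized strategy that, on every loss sequence satisfying Assumptions 1 and 2, has

$$\mathrm{Regret}\le\sqrt T\,\exp\!\big(C(\log T)^{2/3}\big).$$

The idea is to bound the comparator's loss from below by a signed combination $\sum_iw_i(\theta)F_t(u_i)$ of losses at a few known points. The weights depend on the unknown instance. If their posterior means are positive, the learner can use these means as probabilities. Its regret is then a sum of covariances between weights and losses, and large covariances move the posterior.

### 3.1 Certificates

Fix $\tau>0$, a weight $g:\Theta\to[\tau,2]$ and a target $U:\Theta\to\mathcal U$.

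A **certificate** consists of finitely many *nodes* $u_i\in\mathcal U$, $i\in I$, and *coefficients* $\lambda_i,P_{ij}:\Theta\to[0,\infty)$ with $\sum_i\lambda_i=g$. The nodes do not depend on $\theta$. Define

$$m_i=\lambda_i+\sum_jP_{ij},\qquad M=\sum_im_i,\qquad w_i=m_i-\sum_jP_{ji},$$

and, when $m_i>0$,

$$\nu_i=\frac1{m_i}\Big(\lambda_i\delta_U+\sum_jP_{ij}\delta_{u_j}\Big).$$

The certificate is

- **$s$-accurate** if $|b_\theta(\nu_i)-u_i|\le s$ for all $\theta$ and $i$ with $m_i(\theta)>0$;
- **$R$-balanced under $\pi$** if $\mathbb E_\pi w_i\ge\mathbb E_\pi M/R$ for all $i$.

Suppose that it is $s$-accurate, and that $F$ is $b_\theta$-convex and $G$-Lipschitz. Then $m_iF(u_i)\le\lambda_iF(U)+\sum_jP_{ij}F(u_j)+Gsm_i$. Summing over $i$ gives

$$\sum_iw_iF(u_i)\le gF(U)+GsM.\tag{1}$$

Every certificate satisfies $\sum_iw_i=g\le M$, $|w_i|\le M$ and $\sum_i|w_i|\le2M$. An $R$-balanced certificate therefore also satisfies

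$$|I|\le R,\qquad \mathbb E_\pi M\le R\,\mathbb E_\pi g,\qquad \mathbb E_\pi m_i\ge\mathbb E_\pi w_i\ge\tau/R.\tag{2}$$

### 3.2 Summaries and drift

Fix $\omega,\kappa\in(0,1]$, and fix an $\omega$-net of the unit ball with at most $(3/\omega)^d$ points. For an $s$-accurate certificate, let $z_i(\theta)$ be a net point nearest to $(b_\theta(\nu_i)-u_i)/s$. Put $z_i=0$ when $m_i=0$. The **summary** of the certificate is the vector

$$\xi(\theta)=\big((m_i)_i,\ (P_{ij})_{i,j},\ (m_iz_i)_i\big).$$

It has dimension at most $(d+2)|I|^2$, and $|\xi|\le3M$.

For any $\xi:\Theta\to\mathbb R^n$, define

$$\|v\|_\pi=\mathbb E_\pi|\langle v,\xi\rangle|+\kappa|v|_1,\qquad h_\pi(x)=\max_{v\ne0}\frac{|\langle v,x\rangle|}{\|v\|_\pi}.$$

The **drift** from $\pi$ to $\pi'$ is

$$D_\xi(\pi,\pi')=\sum_x\big|\pi'(\xi=x)-\pi(\xi=x)\big|\,h_\pi(x).$$

Directly from the definition,

$$|\phi(\xi)|\le K h_\pi(\xi)\ \text{ on }\Theta\quad\Longrightarrow\quad|\mathbb E_{\pi'}\phi(\xi)-\mathbb E_\pi\phi(\xi)|\le K D_\xi(\pi,\pi').\tag{3}$$

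The algorithm rests on two lemmas, proved in Section 4. The first improves a certificate. The second limits how much a posterior can drift.

**Lemma 4 (refinement).** There is a constant $B=B(d)\ge2$ such that the following holds. Let $\mathcal C$ be $s$-accurate and $R$-balanced under $\pi$, with summary $\xi$. Assume that $\kappa\le\tau\omega/(d(d+2)R^4)$. Assume also that some ball $\mathcal B$ with $\beta\operatorname{diam}(\mathcal B)^\alpha\le\omega$ contains all targets $U(\theta)$ and all points within $6Rs$ of a node. Then there is a certificate $\mathrm{Refine}(\mathcal C,\pi)$, for the same $g$ and $U$, such that:

(a) its coefficients are functions of $\xi$, and each of its nodes is within $6Rs$ of a node of $\mathcal C$;

(b) it is $50R^2\omega s$-accurate;

(c) it is $BR$-balanced under every $\pi'$ with $D_\xi(\pi,\pi')\le1/(BR)$.

**Lemma 5 (total drift).** Let $\xi:\Theta\to\mathbb R^n$ take at most $N$ values. Let $(\pi_k)_{k\ge0}$ be a martingale of distributions on $\Theta$ for a filtration $(\mathcal G_k)$. Suppose that $\pi_0$ is deterministic and that $\mathbb E_{\pi_0}|\xi|\le\Gamma$, where $\Gamma\ge1$. Then

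$$\mathbb E\sum_k\Big(\mathbb E\big[D_\xi(\pi_k,\pi_{k+1})\mid\mathcal G_k\big]\Big)^2\le144\,n^3\log^2\frac{3(N+n)\Gamma}{\kappa}.$$

### 3.3 The Bayesian strategy

Set

$$L=\lceil(\log T)^{1/3}\rceil,\qquad R=B^L,\qquad \sigma=\tfrac12(GT)^{-1/L},\qquad \omega=\frac{\sigma}{50R^2},\qquad s_\ell=\sigma^\ell\,\frac{(\omega/\beta)^{1/\alpha}}{24R}.$$

In particular, $s_L\le1/(GT)$. Let $\mathcal N\subset\mathcal U$ be an $s_0$-net with at most $(3/s_0)^d$ points. Put

$$\tau=\frac1{T|\mathcal N|},\qquad\kappa=\frac{\tau\omega}{d(d+2)R^4}.$$

Let $c(\theta)$ be a point of $\mathcal N$ nearest to $u^*$. For each $c\in\mathcal N$, define a weight and a target by

$$(g_c,U_c)=\begin{cases}(1+\tau,\ u^*)&\text{if }c(\theta)=c,\\(\tau,\ c)&\text{otherwise.}\end{cases}$$

Let $\mathcal C_0^c$ be the certificate with the single node $c$, with $\lambda=g_c$ and $P=0$. It is $s_0$-accurate, and it is $1$-balanced under every distribution. We regard it as built once, in round 1.

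---

**Algorithm 1: Lazy certificate refinement**

For $t=1,\dots,T$:

1. For each $c\in\mathcal N$, and for $\ell=0,\dots,L-1$ in this order, let $\xi$ be the summary of $\mathcal C_\ell^c$ at accuracy $s_\ell$. Build $\mathcal C^c_{\ell+1}=\mathrm{Refine}(\mathcal C_\ell^c,\pi_t)$ if either
   - $\mathcal C_\ell^c$ was built in this round, or
   - $D_\xi(\pi_{t'},\pi_t)>B^{-\ell-1}$, where $t'$ is the last round in which $\mathcal C^c_{\ell+1}$ was built.

   Otherwise keep $\mathcal C^c_{\ell+1}$.
2. Pool the nodes of the certificates $\mathcal C_L^c$, $c\in\mathcal N$. Select node $i$ with probability $p_{t,i}=\mathbb E_tw_i/(1+1/T)$.
3. Play a point $\hat u_i\in\widehat{\mathcal U}$ nearest to $u_i$. Observe $Y_t$ and update the posterior.

---

**Remark.** Each level multiplies the error by $\sigma\le T^{-1/L}$, but multiplies the bound on the number of nodes only by the constant $B$. The strategy thus reaches accuracy $1/T$ with $T^{o(1)}$ nodes.

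## 4 Analysis

### 4.1 An exact certificate in Euclidean space

We first treat the Euclidean mean, for which a bounded number of nodes gives zero error.

**Lemma 6.** There is a constant $A=A(d)\ge1$ with the following property. Let $X$ be a finitely supported random vector with mean zero whose support spans $\mathbb R^d$. Then there are

- at most $A$ points $y_k$ in the convex hull of $\operatorname{supp}X$,
- probabilities $p_k\ge1/A$ with $\sum_kp_ky_k=0$,
- vectors $v_1,\dots,v_d$ with $\mathbb E|\langle v_r,X\rangle|\le1$, and
- nonnegative functions $\eta_k,Q_{kl}$ on $\mathbb R^d$ with $\sum_k\eta_k=1$,

such that for all $x$ and $k$,

$$\eta_k(x)(x-y_k)+\sum_lQ_{kl}(x)(y_l-y_k)=0,\tag{4}$$

$$\mathbb E\Big[\eta_k(X)+\sum_lQ_{kl}(X)-\sum_lQ_{lk}(X)\Big]=p_k,\tag{5}$$

$$\sum_{k,l}Q_{kl}(x)\le A\Big(1+\sum_{r=1}^d|\langle v_r,x\rangle|\Big).\tag{6}$$

*Proof.* The statement is invariant under linear changes of coordinates. By John's theorem we may assume that $|v|\le\mathbb E|\langle v,X\rangle|\le\sqrt d\,|v|$ for all $v$. Take $v_r=\mathbf e_r/\sqrt d$, and put $H=d^{3/2}$ and $\varrho=1/48$. Then

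$$\mathbb E|X|\le H,\qquad\mathbb E\langle v,X\rangle_+\ge|v|/2.$$

In particular, the convex hull of $\operatorname{supp}X$ contains the ball of radius $1/2$.

*Nodes.* Take a $1/(24H)$-net $\psi_1,\dots,\psi_{N_0}$ of the unit sphere, where $N_0$ depends only on $d$. For $|x|\ge2\varrho$, let $k(x)$ index a net point nearest to $x/|x|$. Put

$$\mu_k=\mathbb E\big[\,|X|\,;\ |X|\ge2\varrho,\ k(X)=k\big].$$

Discard the indices with $\mu_k<1/(24N_0)$. Set $k(x)=0$ if $|x|<2\varrho$ or if its index was discarded. Let $\psi_0=0$, and put $y_k=\varrho\psi_k$ for $k=0$ and for all retained indices.

The rounding error $\epsilon(x)=|x|\psi_{k(x)}-x$ satisfies

$$\mathbb E|\epsilon(X)|\le\tfrac1{24}+2\varrho+\tfrac1{24}=\tfrac18.$$

Hence, for every unit vector $v$,

$$\sum_{l\ge1}\mu_l\langle v,\psi_l\rangle_+=\mathbb E\langle v,X+\epsilon(X)\rangle_+\ge\tfrac14.$$

The left side is the support function of the convex set $\{\sum_{l\ge1}c_l\psi_l:0\le c_l\le\mu_l\}$. So every $z\in\mathbb R^d$ can be written as

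$$z=\sum_{l\ge1}c_l(z)\psi_l,\qquad0\le c_l(z)\le4|z|\mu_l.$$

We also have $1/4\le\sum_{l\ge1}\mu_l\le H$.

*Coefficients.* Given $x$, let $k=k(x)$. Set $\eta_k(x)=1$, and set $Q_{kl}(x)=c_l(\epsilon(x))/\varrho$ for $l\ge1$. If $k\ge1$, also set

$$Q_{k0}(x)=\frac{|x|}\varrho-1-\sum_{l\ge1}Q_{kl}(x)\ \ge\ \frac{|x|}\varrho\Big(1-\frac12-\frac16\Big)\ \ge\ 0.$$

All other coefficients are zero. Both $x+\sum_lQ_{kl}y_l$ and $(1+\sum_lQ_{kl})y_k$ equal $|x|\psi_k$, which proves (4).

*Balance.* Let $\bar w_k$ be the left side of (5) for these coefficients. For $l\ge1$,

$$\bar w_l=\frac{\mu_l-\mathbb Ec_l(\epsilon(X))}{\varrho}\in\Big[\frac{\mu_l}{2\varrho},\frac{\mu_l}{\varrho}\Big].$$

Thus $S=\sum_{l\ge1}\bar w_l$ lies in $[6,H/\varrho]$. Summing (4) over $k$ and taking expectations gives $\sum_{l\ge1}\bar w_ly_l=\mathbb EX=0$.

We may therefore add the constant $(1-\frac1{2S})\bar w_l$ to $Q_{0l}$, for every $l\ge1$, without affecting (4). The left sides of (5) always sum to one. So (5) now holds with

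$$p_0=\tfrac12,\qquad p_l=\frac{\bar w_l}{2S}\ge\frac1{96N_0H}\quad(l\ge1),$$

and $\sum_kp_ky_k=0$. Finally, $\sum_{k,l}Q_{kl}(x)\le(4H|x|+H)/\varrho$ and $|x|\le\sqrt d\sum_r|\langle v_r,x\rangle|$. This proves (6). ∎

### 4.2 Proof of Lemma 4

We move the nodes so that their errors have mean zero, and then replace each node by a copy of Lemma 6. Write $\mathbb E=\mathbb E_\pi$.

We use one consequence of balance twice. For numbers $t_i\ge0$ and $\varepsilon\ge0$,

$$(\mathbb Em_i)\,t_i\le\sum_j(\mathbb EP_{ij})\,t_j+\varepsilon\,\mathbb Em_i\ \text{ for all }i\quad\Longrightarrow\quad\max_it_i\le R\varepsilon.\tag{7}$$

Indeed, summing over $i$ gives $\sum_i(\mathbb Ew_i)t_i\le\varepsilon\,\mathbb EM$.

**Step 1: recentering.** Consider the linear system

$$\mathbb E\Big[m_iz_i+\sum_jP_{ij}\Delta_j-m_i\Delta_i\Big]=0\qquad(i\in I)$$

in the unknowns $\Delta_i\in\mathbb R^d$. By (7) with $t_i=|\Delta_i|$ and $\varepsilon=0$, the homogeneous system has only the zero solution. So a solution exists, and (7) with $\varepsilon=1$ gives $|\Delta_i|\le R$.

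Put $\bar u_i=u_i+s\Delta_i$. When $m_i>0$, put

$$X_i=z_i+\sum_j\frac{P_{ij}}{m_i}\Delta_j-\Delta_i,\qquad Z_i=\bar u_i+sX_i.$$

The point $Z_i$ predicts where $b_\theta(\nu_i)$ goes when each $u_j$ moves to $\bar u_j$. It satisfies $|Z_i-u_i|\le2Rs$. Under the distribution $\pi^i$ proportional to $m_i\pi$, the vector $X_i$ has mean zero.

**Step 2: the new certificate.** Let $\zeta$ be independent and uniform on $\{\pm\omega\mathbf e_1,\dots,\pm\omega\mathbf e_d\}$. For each $i$, apply Lemma 6 to $X_i+\zeta$ under $\pi^i$. This gives $y_{ik}$, $p_{ik}$, $v_{ir}$ and coefficient functions. Evaluate these functions at $X_i(\theta)+\zeta$, average over $\zeta$, and call the results $\eta_{ik}(\theta)$ and $Q_{ikl}(\theta)$. By (4),

$$\Big|\eta_{ik}(X_i-y_{ik})+\sum_lQ_{ikl}(y_{il}-y_{ik})\Big|\le\omega\,\eta_{ik}.\tag{8}$$

Let $\tilde u_{ik}=\bar u_i+sy_{ik}$, and let the new node $u_{ik}$ be a point of $\mathcal U$ nearest to $\tilde u_{ik}$. The new coefficients are

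$$\lambda_{ik}=\eta_{ik}\lambda_i,\qquad P_{ik,jl}=\eta_{ik}P_{ij}p_{jl}+\mathbf 1\{j=i\}\,m_iQ_{ikl}.$$

They are taken to be zero when $m_i=0$. They are functions of $\xi$, and they satisfy

$$\sum_{i,k}\lambda_{ik}=g,\qquad m_{ik}=m_i\Big(\eta_{ik}+\sum_lQ_{ikl}\Big).$$

The point $\tilde u_{ik}$ is a convex combination of values of $Z_i+s\zeta$. Hence $|\tilde u_{ik}-u_i|\le3Rs$ and $|u_{ik}-u_i|\le6Rs$. This proves (a).

All measures to which we apply a mean below are supported in $\mathcal U\cap\mathcal B$. On such measures, (M2) says that $\operatorname{dev}$ is $\omega$-Lipschitz for $W_1$.

**Step 3: the points $\tilde u_{ik}$ are nearly feasible.** Let $Z$ be any finitely supported random point within distance $r\le3Rs$ of a node $u_i$. We claim that

$$\operatorname{dist}(\mathbb EZ)\le\mathbb E\operatorname{dist}(Z)+2\omega r.\tag{9}$$

To see this, let $\nu$ be the law of a point of $\mathcal U$ nearest to $Z$, and let $b$ be any of the means $b_\theta$. Then $W_1(\nu,\delta_{u_i})\le2r$ and $\operatorname{dev}(\delta_{u_i})=0$. So $\bar\nu$ is within $2\omega r$ of $b(\nu)\in\mathcal U$, which gives (9).

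Let $t_j=\operatorname{dist}(\bar u_j)$, and let $u_j'$ be a point of $\mathcal U$ nearest to $\bar u_j$. Then $|u_j'-u_j|\le2Rs$. Form $\nu_i'$ from $\nu_i$ by replacing each term $P_{ij}\delta_{u_j}$ with $P_{ij}\delta_{u_j'}$. By (M2),

$$\Big|b_\theta(\nu_i')-b_\theta(\nu_i)-\sum_j\frac{P_{ij}}{m_i}(u_j'-u_j)\Big|\le2R\omega s.$$

We also have $|b_\theta(\nu_i)-u_i-sz_i|\le\omega s$ and $b_\theta(\nu_i')\in\mathcal U$. Therefore

$$\operatorname{dist}(Z_i)\le\sum_j\frac{P_{ij}}{m_i}t_j+3R\omega s.\tag{10}$$

The mean of $Z_i$ under $\pi^i$ is $\bar u_i$. So (9), with $r=2Rs$, and (10) give the hypothesis of (7) with $\varepsilon=7R\omega s$. Hence $t_j\le7R^2\omega s$, and then $\operatorname{dist}(Z_i)\le10R^2\omega s$ by (10).

Now apply (9), with $r=3Rs$, to the convex combination that represents $\tilde u_{ik}$. This gives

$$|u_{ik}-\tilde u_{ik}|\le10R^2\omega s+\omega s+6R\omega s\le17R^2\omega s.\tag{11}$$

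**Step 4: accuracy.** Fix $\theta$ and $(i,k)$ with $m_{ik}>0$. Put

$$x=b_\theta(\nu_i),\qquad a=\frac{m_i\eta_{ik}}{m_{ik}},\qquad a_l=\frac{m_iQ_{ikl}}{m_{ik}},$$

so that $a+\sum_la_l=1$. By (M1), the measure $\nu^\circ=a\nu_i+(1-a)\delta_x$ has $b_\theta(\nu^\circ)=x$.

The new measure $\nu_{ik}$ is obtained from $\nu^\circ$ by two kinds of moves:

- the mass $aP_{ij}/m_i$ at $u_j$ is spread over the points $u_{jl}$ in proportions $p_{jl}$;
- the mass $1-a$ at $x$ is spread over the points $u_{il}$ in amounts $a_l$.

No mass moves farther than $7Rs$. By (M2), $b_\theta(\nu_{ik})$ is within $7R\omega s$ of

$$x+\bar\nu_{ik}-\bar\nu^\circ=a\Big(x+\sum_j\frac{P_{ij}}{m_i}\sum_lp_{jl}(u_{jl}-u_j)\Big)+\sum_la_lu_{il}.$$

Replace every new node in this expression by the corresponding $\tilde u$, and replace $x$ by $u_i+sz_i$. By (11), this changes the expression by at most $17R^2\omega s+\omega s$. Since $\sum_lp_{jl}\tilde u_{jl}=u_j+s\Delta_j$, the result is

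$$aZ_i+\sum_la_l\tilde u_{il}=\bar u_i+s\Big(aX_i+\sum_la_ly_{il}\Big).$$

By (8), this point is within $\omega s$ of $\tilde u_{ik}$. Using (11) once more,

$$|b_\theta(\nu_{ik})-u_{ik}|\le(7+17+1+1+17)R^2\omega s\le50R^2\omega s.$$

This proves (b).

**Step 5: balance.** The new weights are

$$w_{ik}=m_i\Big(\eta_{ik}+\sum_lQ_{ikl}-\sum_lQ_{ilk}\Big)-p_{ik}\sum_jP_{ji}.$$

By (5) and the definition of $\pi^i$,

$$\mathbb Ew_{ik}=p_{ik}\,\mathbb Ew_i\ge\frac{\mathbb EM}{AR}.\tag{12}$$

Under $\pi^i$, the vectors $X_i$ and $\zeta$ are independent and centered. Jensen's inequality therefore gives $\mathbb E_{\pi^i}|\langle v_{ir},X_i\rangle|\le1$ and $\mathbb E|\langle v_{ir},\zeta\rangle|\le1$. The latter implies $|v_{ir}|\le d/\omega$. By (6), the new total mass $M'=\sum_{i,k}m_{ik}$ satisfies

$$M'\le(1+A+Ad)\sum_im_i+A\sum_{i,r}|\langle v_{ir},m_iX_i\rangle|.\tag{13}$$

Both $m_i$ and $\langle v_{ir},m_iX_i\rangle$ are *linear* functions $\langle v,\xi\rangle$ of the summary. In both cases $\mathbb E|\langle v,\xi\rangle|\le\mathbb Em_i$, and the entries of $v$ are at most $dR/\omega$ in absolute value. By (2) and the assumption on $\kappa$,

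$$\kappa|v|_1\le\kappa\,(d+2)R^2\,\frac{dR}\omega\le\frac\tau R\le\mathbb Em_i.$$

Hence $\|v\|_\pi\le2\,\mathbb Em_i$. With $A_1=1+A+2Ad$, inequality (13) yields

$$\mathbb EM'\le A_1\mathbb EM,\qquad|w_{ik}|\le M'\le2A_1(\mathbb EM)\,h_\pi(\xi).$$

Set $B=4AA_1$, and suppose that $D_\xi(\pi,\pi')\le1/(BR)$. By (3), passing from $\pi$ to $\pi'$ changes the expectations of $w_{ik}$ and $M'$ by at most $\mathbb EM/(2AR)$. Together with (12), this gives

$$\mathbb E_{\pi'}w_{ik}\ge\frac{\mathbb EM}{2AR},\qquad\mathbb E_{\pi'}M'\le2A_1\mathbb EM.$$

This proves (c). ∎

### 4.3 Proof of Lemma 5

List the values of $\xi$, followed by $\mathbf e_1,\dots,\mathbf e_n$, as $x_1,x_2,\dots$. The list has at most $N+n$ entries. Given a distribution $\pi$, let $\pi(j)=\pi(\xi=x_j)$ for entries of the first kind, and let $\pi(j)=\kappa$ for the added basis vectors. Then $\|v\|_\pi=\sum_j\pi(j)|\langle v,x_j\rangle|$.

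Define

$$\gamma=1-\frac1{4n\log(3(N+n))},\qquad\Phi(\pi)=\min_{\det S=1}\ \log\sum_j\big(\pi(j)\,|Sx_j|\big)^\gamma.$$

The added basis vectors make the objective coercive, so the minimum is attained. By Hadamard's inequality some $|S\mathbf e_j|$ is at least one, so $\Phi\ge\log\kappa$. Taking $S$ to be the identity gives $\Phi(\pi_0)\le\log((N+n)\Gamma)$.

**The minimizer controls $h_\pi$.** Fix $\pi$ and a minimizer $S$. Put $c_j=\pi(j)|Sx_j|$ and $Z=\sum_jc_j$. Below we sum only over indices with $c_j>0$. Let

$$\psi_j=\frac{Sx_j}{|Sx_j|},\qquad\mu_j=\frac{c_j^\gamma}{\sum_lc_l^\gamma},\qquad\mu_j'=\frac{c_j}Z.$$

Differentiating along $e^{tE}S$, for symmetric traceless $E$, shows that $\sum_j\mu_j\psi_j\psi_j^\top=\mathrm{Id}/n$.

Since $\sum_l(\mu_l')^\gamma\le(N+n)^{1-\gamma}\le e^{1/(4n)}\le1+\frac1{2n}$, we have $\mu_j'\le(1+\frac1{2n})\mu_j$. So $\mu$ and $\mu'$ are within $1/(2n)$ in total variation. For every unit vector $v$,

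$$\|S^\top v\|_\pi=Z\sum_j\mu_j'|\langle v,\psi_j\rangle|\ge Z\sum_j\mu_j'\langle v,\psi_j\rangle^2\ge\frac Z{2n}.$$

It follows that $h_\pi(x)\le2n|Sx|/Z$.

**One martingale step.** Let $\pi'$ be a random distribution with mean $\pi$, and put $\rho_j=\pi'(j)/\pi(j)$. Then $\mathbb E\rho_j=1$. The omitted indices contribute nothing, because for them either $x_j=0$ or $\pi'(j)=0$ almost surely.

The bounds above give $D_\xi(\pi,\pi')\le3n\sum_j\mu_j|\rho_j-1|$. Write $|\rho-1|=|\sqrt\rho-1|(\sqrt\rho+1)$, and note that $\mathbb E(\sqrt{\rho_j}+1)^2\le4$. By Cauchy–Schwarz,

$$\big(\mathbb ED_\xi(\pi,\pi')\big)^2\le36n^2\sum_j\mu_j\,\mathbb E(\sqrt{\rho_j}-1)^2.\tag{14}$$

Using the same matrix $S$ for $\pi'$ gives

$$\Phi(\pi')-\Phi(\pi)\le\log\sum_j\mu_j\rho_j^\gamma\le\sum_j\mu_j\rho_j^\gamma-1.$$

As $\gamma\ge1/2$, the weighted AM–GM inequality gives $\rho^\gamma\le2(1-\gamma)\sqrt\rho+(2\gamma-1)\rho$. Hence $\mathbb E\rho_j^\gamma\le1-(1-\gamma)\mathbb E(\sqrt{\rho_j}-1)^2$. Combining this with (14),

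$$\big(\mathbb ED_\xi(\pi,\pi')\big)^2\le\frac{36n^2}{1-\gamma}\big(\Phi(\pi)-\mathbb E\Phi(\pi')\big).$$

Apply this conditionally on each $\mathcal G_k$ and sum over $k$. The right side telescopes in expectation, and the two bounds on $\Phi$ finish the proof. ∎

### 4.4 Proof of Theorem 3

By Lemma 2, it suffices to bound the Bayesian regret of Algorithm 1 by a quantity that does not depend on the prior.

**Step 1: the algorithm is well defined.** We claim that in every round $t$, the certificate $\mathcal C_\ell^c$

- is $s_\ell$-accurate,
- is $B^\ell$-balanced under $\pi_t$, and
- has all its nodes within $6R(s_0+\dots+s_{\ell-1})$ of $c$.

This follows from Lemma 4 by induction on $t$ and $\ell$. Take $\mathcal B$ to be the ball of radius $12Rs_0$ about $c$, for which $\beta\operatorname{diam}(\mathcal B)^\alpha=\omega$. It contains the required points because $\sum_\ell s_\ell\le2s_0$. Accuracy follows from $50R^2\omega=\sigma$. Balance follows from Lemma 4(c), since a certificate is kept only while the drift condition holds.

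In particular, all $p_{t,i}$ are positive. They sum to one because $\sum_cg_c=1+1/T$.

At level zero the coefficients take at most two values. At each level, forming the summary multiplies the number of values by at most $(3/\omega)^{dR}$. Consider any summary used by the algorithm, or the weight vector $w$ of any certificate at level $L$. By (2), it

- takes at most $N=2(3/\omega)^{dRL}$ values,
- has dimension at most $n=(d+2)R^2$, and
- has posterior expected norm at most $\Gamma=6R$ in the round when its certificate is built.

Let $V$ be the bound of Lemma 5 for these values of $N$, $n$ and $\Gamma$.

**Step 2: certificates are rebuilt rarely.** Condition on the history at a round $t_0$ in which $\mathcal C_\ell^c$ is built. Its summary $\xi$ is then a fixed function on $\Theta$. Let $t_{k+1}$ be the first round $t>t_k$ with $D_\xi(\pi_{t_k},\pi_t)>B^{-\ell-1}$, or $\infty$ if there is no such round. Put $J=\#\{k\ge0:t_k\le T\}$. While this version of $\mathcal C_\ell^c$ is in use, $\mathcal C^c_{\ell+1}$ is built at most $J$ times.

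Let $r_k$ be the conditional probability that $t_{k+1}\le T$, given the history at time $\min(t_k,T)$. Apply Lemma 5 to the martingale $\pi_{\min(t_k,T)}$. The conditional expected drift in step $k$ is at least $r_k/R$, so $\mathbb E\sum_kr_k^2\le VR^2$. Since $r_k\le\frac12(\mathbf 1\{t_k\le T\}+r_k^2)$,

$$\mathbb EJ=1+\mathbb E\sum_kr_k\le1+\tfrac12\mathbb EJ+\tfrac12VR^2.$$

Thus $\mathbb EJ\le2+VR^2$. By induction on $\ell$, the expected number of times that $\mathcal C_L^c$ is built is at most $(2+VR^2)^L$.

**Step 3: regret is bounded by covariances.** Fix a round $t$. For each pooled node put

$$f_i=F_t(\hat u_i),\qquad K_{t,i}=\operatorname{Cov}_{\pi_t}(w_i,f_i).$$

Let $M_c$ be the total mass of $\mathcal C_L^c$. We have $\sum_cg_cF_t(U_c)\le F_t(u^*)+1/T$. We also have $Gs_L\le1/T$ and $|f_i-F_t(u_i)|\le1/T$. Summing (1) over $c$ therefore gives

$$\sum_iw_if_i\le F_t(u^*)+\frac{1+3\sum_cM_c}T.$$

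By (2), $\mathbb E_t\sum_cM_c\le2R$. The learner's expected loss in this round is

$$\sum_ip_{t,i}\,\mathbb E_tf_i\le\sum_i\mathbb E_tw_i\,\mathbb E_tf_i=\mathbb E_t\sum_iw_if_i-\sum_iK_{t,i}.$$

Hence the Bayesian regret is at most

$$7R+\mathbb E\sum_{t,i}|K_{t,i}|\ \le\ 7R+\Big(T\ \mathbb E\sum_{t,i}\frac{K_{t,i}^2}{p_{t,i}}\Big)^{1/2}.\tag{15}$$

**Step 4: covariances force drift.** Let $w$ be the weight vector of $\mathcal C_L^c$ in round $t$, and use it in the role of $\xi$. For a node $i$ of this certificate, balance gives

$$\|\mathbf e_i\|_{\pi_t}=\mathbb E_t|w_i|+\kappa\le2\,\mathbb E_tM_c\le4Rp_{t,i}.$$

Let $\mathcal G_t$ consist of the history before round $t$ together with the node selected in round $t$. Given the history, the selection is independent of $\theta$. So $(\pi_t)$ is a martingale for $(\mathcal G_t)$.

On the event that node $i$ is selected, the bit $Y_t$ has mean $f_i$ given $\theta$. On this event,

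$$K_{t,i}=\mathbb E\big[(\mathbb E_{t+1}w_i-\mathbb E_tw_i)\,Y_t\mid\mathcal G_t\big],$$

and (3) gives $|K_{t,i}|\le4Rp_{t,i}\,\mathbb E[D_w(\pi_t,\pi_{t+1})\mid\mathcal G_t]$. Squaring, dividing by $p_{t,i}$, and summing over the nodes of $\mathcal C_L^c$ yields

$$\sum_{i\in\mathcal C_L^c}\frac{K_{t,i}^2}{p_{t,i}}\le16R^2\ \mathbb E\Big[\big(\mathbb E[D_w(\pi_t,\pi_{t+1})\mid\mathcal G_t]\big)^2\ \Big|\ \text{history before }t\Big].$$

The function $w$ does not change while one version of $\mathcal C_L^c$ is in use. Apply Lemma 5 conditionally on the history at the round when that version is built. The expected sum of the left side over its lifetime is then at most $16R^2V$. By Step 2,

$$\mathbb E\sum_{t,i}\frac{K_{t,i}^2}{p_{t,i}}\le16R^2V\,|\mathcal N|\,(2+VR^2)^L.$$

**Step 5: the size of the bound.** By (15), the Bayesian regret is at most

$$7R+4R\sqrt{T\,V\,|\mathcal N|\,(2+VR^2)^L}.$$

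In the following estimates the constants depend only on $d,\alpha,\beta,G$. Since $\log T\le L^3$,

$$\log R=O(L),\qquad\log(1/\omega)=O(L^2),\qquad\log|\mathcal N|=O(L^2),\qquad\log(1/\kappa)=O(L^3).$$

Moreover $\log N=O(RL^3)$, and therefore $\log V=O(L)$. The regret is thus at most

$$\sqrt T\exp(O(L^2))=\sqrt T\exp\!\big(O((\log T)^{2/3})\big).\qquad∎$$

## 5 Conclusion

In fixed dimension, an unknown smooth change of variables does not change the minimax exponent of bandit convex optimization. Hessian compatibility matters for gradient descent, but the optimal exponent is attainable without it.

Three questions remain. The first is whether the factor $\exp(O((\log T)^{2/3}))$ can be made polylogarithmic. The second is whether the exponent $1/2$ survives when $q$ is only bi-Lipschitz. The third is whether an efficient algorithm attains it.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
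2. E. Amid, M. K. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
3. A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
4. S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
5. S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. COLT, 2016.
6. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
7. I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. SIAM Journal on Optimization, 2025.
8. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
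9. D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
10. U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
11. E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
12. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.
13. T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. Mathematical Statistics and Learning, 2020.
14. T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
15. D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.
16. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
17. K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. Contemporary Mathematics 338, 2003.
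18. X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. Online optimization over Riemannian manifolds. JMLR, 2023.
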